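# Approximation of Arbitrary Smooth Densities by Tensor Network Born Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Born machines built from continuous-valued matrix product states are universal models for probability densities. Their existing error bounds require the target to be bounded away from zero or to have a smooth square root. We remove this requirement. Every $C^k$ density on $[0,1]^N$ is approximated by a complex Born machine with bond dimension $\chi$ and $D$ polynomial features to Jensen–Shannon divergence $O(\chi^{-\nu/\lfloor N/2\rfloor}+D^{-\nu})$, where $\nu=\min(k,4)$. For real Born machines the same holds with $\nu=\min(k,3)$. The exponent of $D$ is optimal for every $k$, so complex models are strictly more efficient than real ones. The exponent of $\chi$ is optimal whenever $\nu=k$. The main step is to show that every nonnegative periodic $C^4$ function is the squared modulus of a single complex function in the Besov space $B^2_{2,\infty}$. We also determine the optimal rate for densities bounded away from zero, which corrects the bond dimension exponent previously stated for this model.

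## I. Introduction

Tensor networks were designed to describe quantum many-body states, and they now serve as generative models as well. A Born machine (BM) stores a wavefunction in a tensor network and takes its squared modulus as a probability distribution. When the network is a matrix product state (MPS), the distribution can be normalized, marginalized and sampled exactly [1].

Meiburg, Chen, Miller, Tihon, Rabusseau and Perdomo-Ortiz [2] extended MPS BMs to continuous data by attaching $D$ feature functions to each site. Their universal approximation theorem [2, Theorem 3] concerns a probability density function (PDF) $P$ on $[0,1]^N$ with $k\ge N$ bounded derivatives and minimum $P_{\min}>0$. It asserts that bond dimension $\chi$ suffices for a Jensen–Shannon (JS) divergence of

$$O\big(\chi^{-(k-1)/2}+D^{-k}\big),\tag{1}$$

with a constant that depends on $P_{\min}$.

The positivity assumption is a serious restriction. It excludes densities that vanish between clusters or near the boundary, and the bound deteriorates for densities that are merely small somewhere. The assumption is there because the proof approximates $\sqrt P$, which can have a corner where $P$ vanishes. A BM, however, may use any wavefunction $\sqrt P\,e^{\mathrm i\theta}$. The function $x^2+\varepsilon^2$ has a nearly singular square root, yet it is the squared modulus of $x+\mathrm i\varepsilon$.

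In this paper we determine how much this freedom of phase is worth. We construct a phase for an arbitrary nonnegative $C^4$ function of any number of variables, and deduce an approximation theorem that needs neither $P_{\min}>0$ nor $k\ge N$. We then prove lower bounds that hold for every choice of phase. They show that the worst-case error for very smooth densities decays exactly as $D^{-4}$ for complex models and as $D^{-3}$ for real ones. They also identify the optimal rate in the positive setting of [2]. That rate improves both terms of Eq. (1) for $N\le9$, and the first term of Eq. (1) turns out to be false for $N\ge10$.

## II. Background

### A. Continuous-valued Born Machines

Throughout, $N\ge2$ and $k\ge1$ are integers, $\Omega=[0,1]^N$, $m=\lfloor N/2\rfloor$, and $\mathbb K$ is $\mathbb R$ or $\mathbb C$. We write $\|\cdot\|$ for the $L^2$ norm, and $\|f\|_{C^k}$ for the largest supremum norm of a partial derivative of $f$ of order $0,\dots,k$.

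A continuous-valued MPS is a function

$$\Phi(\mathbf x)=\sum_{i_1,\dots,i_N=1}^D A^{(1)}[i_1]\cdots A^{(N)}[i_N]\;f_{i_1}(x_1)\cdots f_{i_N}(x_N).$$

Here the $A^{(j)}[i]$ are matrices over $\mathbb K$ with at most $\chi$ rows and columns, the first being a row and the last a column. If $\|\Phi\|=1$, the associated BM has PDF $|\Phi|^2$. Errors are measured by $\mathrm{JS}(P,Q)=\frac12\mathrm{KL}(P,\frac{P+Q}2)+\frac12\mathrm{KL}(Q,\frac{P+Q}2)$, where KL is the Kullback–Leibler divergence.

As in the theorems of [2], the default features $f_1,\dots,f_D$ are the orthonormal polynomials on $[0,1]$ of degree less than $D$. We set

$$E_{\mathbb K}(P;\chi,D)=\inf_{\|\Phi\|=1}\mathrm{JS}(P,|\Phi|^2),$$

the infimum being over such MPS. We write $E_{\rm free}$ for the infimum over complex MPS with arbitrary square-integrable features, which may depend on the site and on $P$. This includes the trainable compression layer of [2]. Clearly $E_{\rm free}\le E_{\mathbb C}\le E_{\mathbb R}$.

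### B. Related Work

The approximation of a *prescribed* function by an MPS is well understood. Bachmayr, Nouy and Schneider [3] obtain squared error $O(\chi^{-2s/m}+D^{-2s})$ for functions in the Sobolev space $H^s$. Equation (1) rests instead on a rank estimate of Bigoni, Engsig-Karup and Marzouk [4], in which Griebel and Harbrecht [5, Sec. 4] pointed out an error. That observation alone does not decide whether Eq. (1) holds, since a BM may choose its phase. For densities, the analyses of Cui and Dolgov [6], Westermann and Zech [7] and Feng [8] all start from the approximability or smoothness of $\sqrt P$.

Without positivity, the square root of a nonnegative function on $\mathbb R^N$ with bounded second derivatives is Lipschitz, by Glaeser's inequality [9]. No real square root need have Hölder exponent above one [10], unless flatness conditions are imposed [11]. The Hölder theory therefore stops at the exponent $\nu=2$. Our threshold for real models matches the threshold $s=3/2$ for boundedness of $f\mapsto|f|$ on $H^s$ [12].

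The closest precedents for our construction concern sums of squares. Fefferman and Phong [13] write a nonnegative $C^4$ function as a sum of squares of $C^{1,1}$ functions, but the number of squares grows with $N$. A complex BM has only two squares available. Bony [14] showed that two suffice for functions of one variable. We use the localization and splitting method of [13]. The construction of a single phase and its gluing are, to our knowledge, new.

Glasser et al. [15] separate real from complex BMs for the exact representation of discrete distributions, and Goucha and Gouveia [16] study the least rank of a matrix with prescribed moduli. Our rank lower bounds adapt the counting argument of Alon, Frankl and Rödl [17], using Warren's theorem [18].

## III. Universal Approximation without Positivity

Our main result makes no assumption on the zeros of the target.

**Theorem 1.** *Let $\nu=\min(k,4)$ if $\mathbb K=\mathbb C$, and $\nu=\min(k,3)$ if $\mathbb K=\mathbb R$. For every PDF $P\in C^k(\Omega)$ and all positive integers $\chi,D$,*

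$$E_{\mathbb K}(P;\chi,D)\le C_N\,\|P\|_{C^k}\big(\chi^{-\nu/m}+D^{-\nu}\big),\tag{2}$$

*where $C_N$ depends only on $N$.*

The proof, given in Appendix C, approximates a carefully chosen wavefunction. The existence of that wavefunction is a statement about nonnegative functions alone. Write $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $\Delta_vf(z)=f(z+v)-f(z)$.

**Theorem 2.** *Let $F\in C^4(\mathbb T^N)$ be nonnegative, with $\|F\|_{C^4}\le1$. There is a $C_N$-Lipschitz function $\Phi:\mathbb T^N\to\mathbb C$ such that $|\Phi|^2=F$ and*

$$\|\Delta_v^3\Phi\|\le C_N|v|^2\qquad\text{for all }v\in\mathbb R^N.$$

In other words, $\Phi$ lies in $B^2_{2,\infty}$, and hence in $H^s$ for every $s<2$.

The proof is in Appendix B. Near a valley of $F$ one can write $F=u^2+g$, where $u$ is a coordinate across the valley and $g\ge0$ depends on the remaining variables. The wavefunction $u+\mathrm i\sqrt g$ removes the corner across the valley, but it inherits the corners of $\sqrt g$. We smooth $\sqrt g$ at a scale proportional to $\sqrt F$, keep only the resulting phase, and restore the exact modulus. The phases from different valleys need not agree. We switch between them along spheres chosen so that the switching error behaves like a singularity of codimension two, which the estimate can absorb.

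## IV. Optimality of the Rates

One might expect derivatives beyond the fourth to improve Eq. (2), or a clever choice of signs to let real models catch up. For the feature dimension, neither happens.

**Theorem 3.** *There are $L,c>0$, depending only on $N$ and $k$, such that the following hold.*

1. *For all $\chi,D$, some PDF with $\|P\|_{C^k}\le L$ has $E_{\rm free}(P;\chi,D)\ge c(\chi^{-k/m}+D^{-k})$.*
2. *Let $r=1$ if $\mathbb K=\mathbb R$, and $r=2$ if $\mathbb K=\mathbb C$. For every $D$, some strictly positive quadratic PDF with $\|P\|_{C^k}\le L$ has $E_{\mathbb K}(P;\chi,D)\ge cD^{-2-r}$ for all $\chi$.*
3. *If $N>r$, the fixed $C^\infty$ density $P_r\propto\sum_{i\le r}(x_i-\frac12)^2+e^{-2/x_{r+1}}$ has $E_{\mathbb K}(P_r;\chi,D)\ge cD^{-2-r}/\log^2D$ for all $\chi$ and all large $D$.*

Thus Eq. (2) is the exact worst-case rate for all $\chi,D$ when $\nu=k$, even if the features are learned. For every $k$, it is the exact worst-case rate when $\chi\ge D^m$.

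The density $P_1$ shows how large the gap between the two fields can be. Its real error is at least $cD^{-3}/\log^2D$ at any bond dimension. Its complex error decays faster than any power of $D$ already at $\chi=2$, because $x_1-\frac12+\mathrm ie^{-1/x_2}$ is smooth.

We finally return to densities bounded away from zero.

**Theorem 4.** *If $P\in C^k(\Omega)$ is a PDF with $P_{\min}>0$, then*

$$E_{\mathbb R}(P;\chi,D)\le C\big(\chi^{-2k/m}+D^{-2k}\big),\tag{3}$$

*where $C$ depends only on $N$, $k$, $P_{\min}$ and $\|P\|_{C^k}$. Conversely, there are $L,c>0$, depending only on $N$ and $k$, such that the following hold.*

1. *For all $\chi,D$, some PDF $P\ge\frac12$ with $\|P\|_{C^k}\le L$ has $E_{\rm free}(P;\chi,D)\ge c(\chi^{-2k/m}+D^{-2k})$.*
2. *A single $C^k$ PDF $P\ge\frac12$ has $\inf_DE_{\rm free}(P;\chi,D)\ge\chi^{-2k/m-o(1)}$ along a sequence $\chi\to\infty$.*

The upper bound (3) is essentially the estimate of [3] applied to $\sqrt P$. The new content is that no choice of phase or features improves it.

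For $N\le9$ both exponents in Eq. (3) exceed those in Eq. (1). For $k\ge N\ge10$ we have $2k/m<(k-1)/2$, so part 2 is a counterexample to Eq. (1). Unit vectors satisfy $1-|\langle\sqrt P,\Phi\rangle|\ge\frac12\|\sqrt P-|\Phi|\|^2$, so by Lemma 5 below the same example rules out the infidelity rate $\chi^{-k+1}$ of [2, Theorem 2] for $k\ge N\ge6$. The qualitative universality asserted in [2] is unaffected. All lower bounds are proved in Appendix D.

## V. Conclusions

Continuous-valued MPS BMs approximate every smooth density at an algebraic rate, with a constant independent of how small the density becomes. The phase of the wavefunction does not affect the worst-case rate for densities bounded away from zero. For general densities with $k\ge4$, it raises the optimal exponent of $D$ from three to four.

One case remains open. When $k>\nu$ and $D$ is unrestricted, our results place the worst-case exponent of $\chi$ between $\nu/m$ and $k/m$ without determining it. Our results also concern expressivity only, and do not show that training finds the phases constructed here.

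## Appendix A: Preliminaries on Nonnegative Functions

In Appendices A–C, the constants in $\lesssim$ and $\asymp$, and all Lipschitz constants, depend only on the dimension. We write $|\nabla^\ell f|$ for the largest modulus of a partial derivative of order $\ell$.

### 1. Localization

This subsection follows the method of [13]. Let $k\in\{3,4\}$ and $n\ge1$, and let $F\ge0$ satisfy $\|F\|_{C^k(\mathbb T^n)}\le1$. Define

$$\delta(z)=\max_{0\le\ell<k}|\nabla^\ell F(z)|^{1/(k-\ell)}\le1 .$$

When $\delta(z)>0$, put

$$F_z(\xi)=\delta(z)^{-k}F(z+\delta(z)\xi),\qquad\rho=\sqrt{F_z}.$$

**Lemma 1.** *There are constants $0<2b\le a\le\frac12$ with the following properties, where $B=B(0,b)$.*

*(a) $\delta(z')\lesssim\delta(z)+|z-z'|$ for all $z,z'$, and $\delta(z')\asymp\delta(z)$ if $|z-z'|\le b\delta(z)$.*

*(b) $\|F_z\|_{C^k(B(0,2))}\lesssim1$. On $B(0,1)$ the function $\rho$ is Lipschitz, and $|\nabla^\ell\rho|\lesssim\rho^{1-\ell}$ for $\ell\le3$ wherever $\rho>0$.*

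*(c) One of two cases holds. In case I, $\rho\gtrsim1$ on $B$. In case II, there are rotated coordinates $\xi=(x,y)\in\mathbb R\times\mathbb R^{n-1}$ in which $\partial_x^2F_z\gtrsim1$ on the cylinder $|x|<a$, $|y|<2b$, and $\partial_xF_z(\cdot,y)$ has a unique zero $X(y)\in(-a,a)$ for each $|y|<2b$. On this cylinder,*

$$\rho(x,y)\gtrsim|x-X(y)|.\tag{A1}$$

*Proof.* Taylor's formula gives $|\nabla^\ell F(z')|\lesssim(\delta(z)+|z-z'|)^{k-\ell}$. This proves the first assertions of (a) and (b). Exchanging $z$ and $z'$ and taking $b$ small proves the rest of (a).

For $\xi\in B(0,1)$ and a small constant $t>0$,

$$0\le F_z(\xi-t\nabla F_z(\xi))\le F_z(\xi)-\tfrac t2|\nabla F_z(\xi)|^2 .$$

This is Glaeser's inequality $|\nabla F_z|^2\lesssim F_z$, which uses only a $C^2$ bound. Together with the chain rule, it proves the rest of (b).

For (c), let $T$ be the Taylor polynomial of $F_z$ at $0$ of degree $k-1$. Its largest derivative at $0$ has modulus one, and $T(\xi)\ge-C|\xi|^k$. The polynomials with these two properties form a compact set. For each of them, the lowest nonzero homogeneous part is nonnegative and has degree at most three, so it has degree zero or two. By compactness there is $c_1>0$ such that either $F_z(0)\ge c_1$, or $\partial_x^2F_z(0)\ge c_1$ in some direction $x$.

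Fix a small $\epsilon<c_1$. If $F_z(0)\ge\epsilon$, then case I holds for small $b$. Otherwise $\partial_x^2F_z\ge c_1/2$ for $|x|,|y|\le a$, with $a$ a constant independent of $\epsilon$. Moreover $|\partial_xF_z(0,y)|\lesssim\sqrt\epsilon+|y|$. For small $\epsilon$ and $b$ this is less than $c_1a/2$ on $|y|<2b$, so $\partial_xF_z(\cdot,y)$ changes sign in $(-a,a)$. Taylor's formula at $X(y)$ gives Eq. (A1). ∎

The Vitali covering lemma gives countably many points $z_j$, with $\delta_j=\delta(z_j)>0$ and $r_j=b\delta_j/4$, such that the balls $B(z_j,r_j/5)$ are disjoint and the balls $B(z_j,r_j)$ cover $\{\delta>0\}$. In particular,

$$\sum_j\delta_j^n\lesssim1.\tag{A2}$$

Put $B_j=B(z_j,4r_j)$. This ball corresponds to $B$ in the *local coordinates* $\xi=(z-z_j)/\delta_j$. If $B_i$ meets $B_j$, then $\delta_i\asymp\delta_j$, so each $B_j$ meets $O(1)$ of the others. We fix a constant $\kappa>0$ so small that

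$$3\kappa\,\delta(z)<r_j\quad\text{whenever }B(z,3\kappa\delta(z))\text{ meets }B_j.\tag{A3}$$

This is possible by Lemma 1(a).

### 2. Difference Estimates

For a function $f$ on $B\cap\{\rho>0\}$, we write $f\in S^\mu$ if $f$ has locally Lipschitz second derivatives and

$$|\nabla^\ell f|\lesssim\rho^{\mu-\ell}\quad\text{a.e.},\qquad0\le\ell\le3.$$

We have $\rho^\mu\in S^\mu$ and $S^\mu S^{\mu'}\subset S^{\mu+\mu'}$. The class $S^0$ is preserved by composition with a function whose derivatives up to order three are bounded near the relevant range. Functions in $S^1$ are extended by zero to $\{\rho=0\}$.

**Lemma 2.** *Let $f\in S^1$, $\ell\in\{2,3\}$ and $h=|v|$. If $\xi,\xi+\ell v\in B$, then*

$$|\Delta_v^\ell f(\xi)|\lesssim h^\ell(\rho(\xi)+h)^{1-\ell}.$$

*Proof.* If $\rho(\xi)\ge Ch$ with $C$ large, then $\rho\asymp\rho(\xi)$ near the segment $[\xi,\xi+\ell v]$, and we use the bound on $\nabla^\ell f$. Otherwise $|f|\lesssim\rho\lesssim h$ on the segment. ∎

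**Lemma 3.** *If $F\ge0$ and $\|F\|_{C^3(\mathbb T^n)}\le1$, then $\sqrt F$ is Lipschitz and $\|\Delta_v^2\sqrt F\|^2\lesssim|v|^3$. The same bound therefore holds for $\Delta_v^3$.*

*Proof.* The Lipschitz bound is Glaeser's inequality. Localize with $k=3$, and let $h=|v|$. If $\kappa\delta(z)\le h$, then $\sqrt F\lesssim h^{3/2}$ on $[z,z+2v]$ by Lemma 1(a). These points contribute $O(h^3)$.

Any other $z$ lies in some $B(z_j,r_j)$, and Eq. (A3) gives $3h<r_j$. Put $h'=h/\delta_j$. By Lemma 2 and Lemma 1(c), the points belonging to the index $j$ contribute at most a constant times

$$\delta_j^{3+n}\int_B\frac{h'^4}{(\rho+h')^2}\,d\xi\lesssim\delta_j^{3+n}h'^3=\delta_j^nh^3.$$

Now sum over $j$ using Eq. (A2). ∎

## Appendix B: Proof of Theorem 2

We localize with $k=4$ and $n=N$. We first construct a phase on one ball, and then join the phases of different balls.

### 1. The Phase on One Ball

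**Lemma 4.** *For each $z$ with $\delta(z)>0$ there is a real $\theta\in S^0$ such that $\Phi=\rho e^{\mathrm i\theta}$ satisfies*

$$\int_{\{\xi\,:\,\xi,\;\xi+3v\in B\}}|\Delta_v^3\Phi|^2\,d\xi\lesssim|v|^4\qquad\text{for all }v.$$

*Proof.* We may assume $h=|v|\le1$. In case I, take $\theta=0$. In case II we proceed in five steps.

**a. Split off one square.** By the implicit function theorem, $X$ has bounded $C^3$ norm. Hence so do

$$g(y)=F_z(X(y),y)\ge0,\qquad H(w,y)=\partial_xF_z(X(y)+w,y).$$

Use $w=x-X(y)$ as a coordinate, and set

$$W(w,y)=\int_0^1H(tw,y)\,dt,\qquad A(w,y)=\int_0^1(\partial_wW)(tw,y)\,dt.$$

Then $W=wA$ and $F_z-g=wW=w^2A$. The function $W$ is bounded in $C^3$, the function $A$ is bounded in $C^2$, and $A\gtrsim1$. Differentiating $W=wA$ three times gives $|w\nabla^3A|\lesssim1$ for $w\ne0$.

It follows that $u=w\sqrt A$ is bounded in $C^2$ and has bounded third derivatives off $\{w=0\}$. Its second derivatives are therefore Lipschitz on $B$, also in the coordinates $(x,y)$. Since $|u|\le\rho\lesssim1$, we have $u\in S^1$.

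Multiply $g$ by a smooth nonnegative cutoff that equals one on $|y|\le b$ and is supported in $|y|<2b$. Extend the product periodically, and continue to call it $g$. Put $s=\sqrt g$. Then

$$\rho^2=u^2+s^2\quad\text{on }B.$$

By Lemma 3, $s$ is Lipschitz and $\|\Delta_{v'}^2s\|^2\lesssim|v'|^3$ on $\mathbb T^{N-1}$.

**b. Measure the roughness of $s$.** Fix a smooth even kernel $K\ge0$ on $\mathbb R^{N-1}$, supported in the unit ball, with $\int K=1$ and $K(0)>0$. Write $K_t=t^{1-N}K(\cdot/t)$ and $s_t=s*K_t$. Define

$$\beta_0(y,\lambda)^2=\min_{\Lambda\text{ affine}}\ \operatorname*{avg}_{B(y,\lambda)}|s-\Lambda|^2,\qquad\beta(y,\lambda)=\beta_0(y,\lambda)+|s(y)-s_\lambda(y)|+\lambda^2 .$$

The kernels $K$ and $\nabla^2K$ are even, and the latter has mean zero. So $s_\lambda-s$ and $\nabla^2s_\lambda$ are the integrals of $\frac12[s(y+v')+s(y-v')-2s(y)]$ against $K_\lambda(v')$ and $\nabla^2K_\lambda(v')$, respectively. Minkowski's inequality gives

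$$\|s-s_\lambda\|+\lambda^2\|\nabla^2s_\lambda\|\lesssim\lambda^{3/2}.$$

Applying Poincaré's inequality twice to $s_\lambda$ gives

$$\beta_0^2\lesssim\operatorname*{avg}_{B(y,\lambda)}\big(|s-s_\lambda|^2+\lambda^4|\nabla^2s_\lambda|^2\big).$$

Thus $\int\beta(y,\lambda)^2dy\lesssim\lambda^3$ for $\lambda\lesssim1$.

For $\lambda\in2^{\mathbb Z}$, let $Z_\lambda=\{\xi\in B:\lambda/2<\rho\le\lambda\}$. This set is empty unless $\lambda\lesssim1$. By Eq. (A1), its sections at fixed $y$ have length $O(\lambda)$. Therefore

$$\int_{Z_\lambda}\beta(y,\lambda)^2\,dx\,dy\lesssim\lambda^4.\tag{B1}$$

**c. Define the phase.** Where $\rho>0$, put

$$\psi(x,y)=s_{\rho(x,y)}(y)\ge0,\qquad p=u+\mathrm i\psi.$$

Convolution with $K_t$ preserves affine functions. Differentiate the kernel in $(y,t)$, and use $\rho\in S^1$ in the chain rule. For $\xi=(x,y)\in Z_\lambda$ and every affine function $\Lambda$ of $y$, this gives

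$$|\nabla^\ell(\psi-\Lambda)(\xi)|\lesssim\lambda^{-\ell}\Big(\operatorname*{avg}_{B(y,\lambda)}|s-\Lambda|^2\Big)^{1/2},\qquad0\le\ell\le3.\tag{B2}$$

Since $s(y)\le\lambda$ and $s$ is Lipschitz, $s\lesssim\lambda$ on $B(y,\lambda)$. Taking $\Lambda=0$ shows that $\psi\in S^1$, and that $\beta_0\lesssim\lambda$ on $Z_\lambda$.

We also have $|p|\gtrsim\rho$. This is clear if $|u|\ge\rho/2$. Otherwise $s(y)\ge\rho/2$, so $s\ge\rho/4$ on a ball $B(y,c\rho)$, and hence $\psi\gtrsim\rho$. Thus $p/\rho\in S^0$ takes values in a fixed compact subset of the closed upper half-plane that avoids $0$. We may therefore define

$$\theta=\arg p\in[0,\pi],\qquad\Phi=\rho e^{\mathrm i\theta}=\rho\,p/|p|,$$

and $\theta\in S^0$.

**d. Prove two pointwise bounds.** We claim that almost everywhere on $Z_\lambda$,

$$|\Phi-u-\mathrm is|\lesssim\beta,\qquad|\nabla^3\Phi|\lesssim\beta\lambda^{-3}.\tag{B3}$$

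Fix $\xi=(x,y)\in Z_\lambda$, and let $\Lambda$ attain $\beta_0(y,\lambda)$. This $\Lambda$ is held fixed in all differentiations below.

Since $\rho=|u+\mathrm is|$, we have $|\Phi-p|=|\rho-|p||\le|\psi-s|$. Hence

$$|\Phi-u-\mathrm is|\le2|\psi-s|\le2\big(|\psi-\Lambda|+|\Lambda-s_\lambda|+|s_\lambda-s|\big)\lesssim\beta,$$

which is the first bound.

For the second, the identity $\rho^2-|p|^2=g-\psi^2$ gives

$$\Phi=u+\mathrm i\psi+(g-\psi^2)Y,\qquad Y=\frac p{|p|(\rho+|p|)}\in S^{-1}.$$

We have $|\nabla^3u|\lesssim1\lesssim\beta\lambda^{-3}$. By Eq. (B2), $|\nabla^3\psi|=|\nabla^3(\psi-\Lambda)|\lesssim\beta\lambda^{-3}$. By the product rule, it remains to prove

$$|\nabla^\ell(g-\psi^2)(\xi)|\lesssim\beta\lambda^{1-\ell},\qquad0\le\ell\le3.\tag{B4}$$

Write $g-\psi^2=(g-\Lambda^2)-(\psi-\Lambda)(\psi+\Lambda)$. The derivatives of order $\ell$ of $\psi+\Lambda=2\psi-(\psi-\Lambda)$ at $\xi$ are $O(\lambda^{1-\ell})$. With Eq. (B2), this shows that the product term obeys Eq. (B4).

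For the other term, the Cauchy–Schwarz inequality gives

$$\operatorname*{avg}_{B(y,\lambda)}|g-\Lambda^2|=\operatorname*{avg}_{B(y,\lambda)}|s-\Lambda|\,|s+\Lambda|\lesssim\beta_0\lambda.$$

The third derivatives of $g-\Lambda^2$ are those of $g$, so they are bounded. The quadratic Taylor polynomial of $g-\Lambda^2$ at $y$ therefore has average modulus $O(\beta_0\lambda+\lambda^3)$ on $B(y,\lambda)$. Equivalence of norms on quadratic polynomials yields

$$|\nabla^\ell(g-\Lambda^2)(y)|\lesssim(\beta_0+\lambda^2)\lambda^{1-\ell}$$

for $\ell\le2$. For $\ell=3$ the same bound is immediate. This proves Eq. (B4), and hence Eq. (B3).

**e. Integrate.** Choose a constant $C_1$ so that $\rho(\xi)\ge C_1h$ implies $\rho\ge h$ on $[\xi,\xi+3v]$. At such points, write the third difference as an integral of third derivatives. By Eqs. (B1) and (B3), these points contribute at most a constant times

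$$h^6\int_{B\cap\{\rho\ge h\}}|\nabla^3\Phi|^2\lesssim h^6\sum_{\lambda\in2^{\mathbb Z},\ \lambda\ge h}\lambda^{-2}\lesssim h^4.$$

At the remaining points, $\rho\lesssim h$ on the whole segment. There we use

$$\Delta_v^3\Phi=\Delta_v^3u+\mathrm i\Delta_v^3s+\Delta_v^3(\Phi-u-\mathrm is).$$

The first term is $O(h^3)$ pointwise. The second depends only on $y$, and the sections of $\{\rho<C_1h\}$ have length $O(h)$, so it contributes $O(h\cdot h^3)$. The function $\Phi-u-\mathrm is$ vanishes where $\rho=0$. By Eqs. (B1) and (B3), the third term therefore contributes $O(\sum_{\lambda\lesssim h}\lambda^4)=O(h^4)$. ∎

### 2. Joining the Phases

Let $\theta_j$ be the phase from Lemma 4 on $B_j$, regarded as a function of $z$, and let $\Phi_j=\sqrt Fe^{\mathrm i\theta_j}$. Undoing the scaling gives

$$\int_{\{z\,:\,z,\;z+3v\in B_j\}}|\Delta_v^3\Phi_j|^2\,dz\lesssim\delta_j^{4+N}(|v|/\delta_j)^4=\delta_j^N|v|^4.\tag{B5}$$

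**a. Choose where to switch.** We claim that for each $j$ there is $R_j\in[b/4,b/2]$ such that, in the local coordinates of $B_j$,

$$\operatorname{vol}\big\{\xi\in B:\rho(\xi)\le\lambda,\ \big||\xi|-R_j\big|\le\lambda\big\}\lesssim\lambda^2\qquad\text{for all }\lambda>0.\tag{B6}$$

In case I any radius works, since the set is empty for small $\lambda$.

In case II, let $\mu$ be the image of Lebesgue measure on $\{|y|<b\}$ under $y\mapsto|(X(y),y)|$. The Hardy–Littlewood maximal function of $\mu$ exceeds $t$ only on a set of length $O(1/t)$. So some $R_j\in[b/4,b/2]$ satisfies $\mu([R_j-\lambda,R_j+\lambda])\lesssim\lambda$ for all $\lambda>0$. By Eq. (A1), a point of the set in Eq. (B6) has $|x-X(y)|\lesssim\lambda$, and hence $\big||(X(y),y)|-R_j\big|\lesssim\lambda$. Thus $y$ lies in a set of measure $O(\lambda)$, and for each $y$ the coordinate $x$ lies in an interval of length $O(\lambda)$. This proves Eq. (B6).

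**b. Define the global phase.** Fix a smooth $\eta:\mathbb R\to[0,1]$ that vanishes on $(-\infty,0]$ and equals one on $[1,\infty)$. On $B_j\cap\{F>0\}$ set, in local coordinates,

$$\omega_j=\eta(\sigma_j/\rho),\qquad\sigma_j(\xi)=R_j^2-|\xi|^2.$$

This function vanishes outside $B(z_j,2r_j)$, and we extend it by zero to all of $\{F>0\}$. Its derivatives vanish unless $0\le\sigma_j\le\rho$, and at such points $|\nabla^\ell\sigma_j|\lesssim\rho^{1-\ell}$ for $\ell\le3$. Hence $\omega_j\in S^0$. Define

$$\theta=\sum_j\theta_j\,\omega_j\prod_{i<j}(1-\omega_i),\qquad\Phi=\sqrt Fe^{\mathrm i\theta},$$

with $\Phi=0$ where $F=0$.

On a given $B_j$, only $O(1)$ of the $\omega_i$ are nonzero, and they belong to balls with $\delta_i\asymp\delta_j$. So $\theta\in S^0$ and $\delta_j^{-2}\Phi\in S^1$ in the local coordinates of every $B_j$. In particular $|\nabla\Phi|\lesssim1$ on $\{F>0\}$. Since $|\Phi|=\sqrt F$ is Lipschitz, $\Phi$ is Lipschitz on the whole torus.

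**c. Estimate the third difference.** Let $h=|v|$ and $\Gamma=[z,z+3v]$. If $\kappa\delta(z)\le h$, then $|\Phi|\lesssim h^2$ on $\Gamma$. These points contribute $O(h^4)$ to $\|\Delta_v^3\Phi\|^2$.

Now suppose $\kappa\delta(z)>h$, and let $I(z)=\{j:z\in B(z_j,3r_j)\}$. By Eq. (A3), $\Gamma\subset B_j$ for $j\in I(z)$, while $\Gamma$ misses $B(z_j,2r_j)$ for $j\notin I(z)$. Call $z$ a *switching point* for $j\in I(z)$ if, in the local coordinates of $B_j$,

$$\big||\xi|-R_j\big|\le C_2(\rho(\xi)+h'),\qquad h'=h/\delta_j,$$

where $C_2$ is a large constant.

If $z$ is not a switching point for $j$, then $|\sigma_j|>\rho$ along $\Gamma$. This is because $\rho$ is Lipschitz and $|\sigma_j|\ge\frac b4\big||\xi|-R_j\big|$. So $\omega_j$ is identically zero or identically one on $\Gamma\cap\{F>0\}$, and it is one if $z\in B(z_j,r_j)$. Consequently, if $z$ is a switching point for no index, then $\Phi=\Phi_j$ on $\Gamma$ for the least $j\in I(z)$ with $\sigma_j>0$ on $\Gamma$. By Eqs. (B5) and (A2), all such points contribute $O(h^4)$.

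Finally, consider the switching points for a fixed $j$. Those with $\lambda/2<\rho+h'\le\lambda$ occupy local volume $O(\lambda^2)$, by Eq. (B6). By Lemma 2, the switching points for $j$ contribute at most a constant times

$$\delta_j^{4+N}\sum_{\lambda\in2^{\mathbb Z},\ \lambda\ge h'}\lambda^2\cdot h'^6\lambda^{-4}\lesssim\delta_j^{4+N}h'^4=\delta_j^Nh^4.$$

Summing over $j$ with Eq. (A2) gives $\|\Delta_v^3\Phi\|^2\lesssim h^4$. This completes the proof of Theorem 2. ∎

## Appendix C: Proof of the Approximation Results

### 1. Reduction to Polynomials

Let $\mathcal Q_d$ be the space of polynomials over $\mathbb K$ of degree less than $d$ in each variable.

**Lemma 5.** *All PDFs satisfy $\mathrm{JS}(P,Q)\asymp\|\sqrt P-\sqrt Q\|^2$. If $d=\min(D,\lfloor\chi^{1/m}\rfloor)$, then*

$$E_{\mathbb K}(P;\chi,D)\lesssim\inf_{q\in\mathcal Q_d}\big\||q|-\sqrt P\big\|^2 .$$

*Proof.* The two integrands in the first assertion are continuous functions of $(P,Q)\in[0,\infty)^2$, homogeneous of degree one. On the segment $P+Q=1$, each vanishes only at the midpoint, and there to exactly second order. Their ratio is therefore bounded above and below.

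The coefficient tensor of $q\in\mathcal Q_d$ has rank at most $d^{\min(j,N-j)}\le\chi$ across the $j$th cut. Successive singular value decompositions write any tensor as an MPS over the same field, with bond dimensions equal to these ranks [19]. Normalizing $q$ at most doubles $\||q|-\sqrt P\|$. If $q=0$, we use the uniform density instead. ∎

### 2. Proof of Theorem 1

Since $d^{-1}\le D^{-1}+2\chi^{-1/m}$, it suffices to prove

$$\inf_{q\in\mathcal Q_d}\big\||q|-\sqrt P\big\|^2\lesssim\|P\|_{C^\nu}\,d^{-\nu}\tag{C1}$$

for all nonnegative $P\in C^\nu(\Omega)$. This inequality is homogeneous in $P$, so we may assume $\|P\|_{C^\nu}=1$.

**a. Pass to the torus.** Put $x_i(t)=(1-\cos t_i)/2$ and $F(t)=P(\mathbf x(t))$. Then $F\ge0$ on $\mathbb T^N$ and $\|F\|_{C^\nu}\lesssim1$. There is a $\mathbb K$-valued function $\widetilde\Phi$ with $|\widetilde\Phi|^2=F$ and

$$\|\Delta_v^3\widetilde\Phi\|^2\lesssim|v|^\nu,\qquad\sup|\Delta_v\widetilde\Phi|^2\lesssim|v|^{\min(\nu,2)}.\tag{C2}$$

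For $\nu=4$ this is Theorem 2. For $\nu\le3$ take $\widetilde\Phi=\sqrt F$. Then Eq. (C2) follows from Lemma 3 if $\nu=3$, from Glaeser's inequality if $\nu=2$, and from $|\Delta_v\sqrt F|^2\le|\Delta_vF|$ if $\nu=1$.

**b. Reflect at the boundary.** The function $\widetilde\Phi$ need not be even. Define $\Phi$ on $\Omega$ by $\Phi(\mathbf x(t))=\widetilde\Phi(t)$ for $t\in[0,\pi]^N$, so that $|\Phi|^2=P$. Let $\Psi(t)=\Phi(\mathbf x(t))$ for all $t$. Then $\Psi$ is even in each variable and obeys the second bound in Eq. (C2).

The norm of $L^2(\Omega)$ becomes the norm $\|\cdot\|_*$ on $[0,\pi]^N$ with weight $\prod_i\frac12\sin t_i$. Let $|\tau|\le\pi$. If $t_i+3\tau\in[0,\pi]$, then $\Delta^3_{\tau e_i}\Psi(t)=\Delta^3_{\tau e_i}\widetilde\Phi(t)$. The other points have $t_i$ within $3|\tau|$ of an endpoint, so their weighted measure is $O(\tau^2)$. Since $\nu\le4$,

$$\|\Delta^3_{\tau e_i}\Psi\|_*^2\lesssim|\tau|^\nu+|\tau|^{2+\min(\nu,2)}\lesssim|\tau|^\nu.\tag{C3}$$

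**c. Project onto polynomials.** Let $J(\tau)\propto\big(\sin(\lceil d/2\rceil\tau/2)/\sin(\tau/2)\big)^4$ be the Jackson kernel, with integral one on $[-\pi,\pi]$. It is an even trigonometric polynomial of degree less than $d$, and $\int\tau^2J\lesssim d^{-2}$. Consider

$$\int J(\tau)\big[3\Psi(t+\tau e_i)-3\Psi(t+2\tau e_i)+\Psi(t+3\tau e_i)\big]\,d\tau .$$

This is an even trigonometric polynomial of degree less than $d$ in $t_i$, and hence an algebraic polynomial of degree less than $d$ in $x_i$. It differs from $\Psi$ by $\int J(\tau)\Delta^3_{\tau e_i}\Psi\,d\tau$.

Let $\Pi_i$ be the orthogonal projection onto functions that are polynomials of degree less than $d$ in $x_i$. Equation (C3) and the inequalities of Minkowski and Jensen give

$$\|\Phi-\Pi_i\Phi\|\lesssim\int J(\tau)|\tau|^{\nu/2}d\tau\lesssim d^{-\nu/2}.$$

The projections commute, so $q=\Pi_1\cdots\Pi_N\Phi$ lies in $\mathcal Q_d$, and

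$$\big\||q|-\sqrt P\big\|\le\|q-\Phi\|\le\sum_i\|\Phi-\Pi_i\Phi\|\lesssim d^{-\nu/2}.$$

This proves Eq. (C1) and Theorem 1. ∎

### 3. Proof of the Upper Bound in Theorem 4

By the chain rule, $\|\sqrt P\|_{C^k}$ is bounded in terms of $N$, $k$, $P_{\min}$ and $\|P\|_{C^k}$. Jackson's theorem states that $f\in C^k[0,1]$ is within uniform distance $C_k\|f\|_{C^k}d^{-k}$ of a polynomial of degree less than $d$. Hence $\|\sqrt P-\Pi_i\sqrt P\|\le Cd^{-k}$ for each $i$. Applying Lemma 5 with $q=\Pi_1\cdots\Pi_N\sqrt P$ proves Eq. (3). ∎

## Appendix D: Proof of the Lower Bounds

Constants may now depend on $N$ and $k$. By Lemma 5, it suffices to bound $\||\Phi|-\sqrt P\|^2$ from below.

### 1. Lower Bounds for Arbitrary Features

We use Warren's theorem [18] in the following form. If $U\ge V$, then $U$ real polynomials of degree at most four in $V$ variables take at most $(16eU/V)^V$ sign vectors in $\{\pm1\}^U$.

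Fix a smooth $\varphi:\mathbb R^N\to[0,1]$ that is supported in $(0,1)^N$ and equals one on $[\frac14,\frac34]^N$. Let $1\le j\le m$. Divide a cube $Q\subset\Omega$ into $M^N$ equal subcubes, indexed by $(\alpha,\beta,\iota)\in[M]^j\times[M]^j\times[M]^{N-2j}$, where $[M]=\{1,\dots,M\}$. Let $\varphi_{\alpha\beta\iota}$ be the copy of $\varphi$ rescaled to the corresponding subcube. For a binary matrix $\sigma$, put

$$\varphi_\sigma=\sum_{\alpha,\beta,\iota}\sigma_{\alpha\beta}\,\varphi_{\alpha\beta\iota}.$$

**Lemma 6.** *There is an absolute constant $\gamma\in(0,\frac14]$ such that, whenever $1\le R\le\gamma M^j$, some $\sigma$ has the following property. For all $p\ge0$, all $\varepsilon>0$, and every measurable $\Phi=\sum_{l=1}^Ru_l(x_1,\dots,x_j)v_l(x_{j+1},\dots,x_N)$,*

$$\int_Q\big(|\Phi|-\sqrt{p+\varepsilon\varphi_\sigma}\big)^2\gtrsim\operatorname{vol}(Q)\,\frac{\varepsilon^2}{p+\varepsilon}.$$

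*Proof.* Put $n=M^j$. We count the binary patterns $\mathbf 1[|Z_{\alpha\beta}|^2>1]$ of complex $n\times n$ matrices $Z$ of rank at most $R$. Multiplying $Z$ by a number slightly below one removes all equalities $|Z_{\alpha\beta}|=1$ without changing the pattern. After factoring $Z$ through $\mathbb C^R$, the quantities $|Z_{\alpha\beta}|^2-1$ are $n^2$ quartic polynomials in $4nR$ real variables. So there are at most $(4en/R)^{4nR}$ patterns, and this is at most $2^{n^2/2}$ if $\gamma$ is small.

A Hamming ball of radius $n^2/10$ contains at most $2^{0.47n^2}$ binary matrices. Hence some $\sigma$ differs from every pattern in at least $n^2/10$ entries.

Fix $\iota$ and a relative position in $[\frac14,\frac34]^N$. Evaluate $\Phi/\sqrt{p+\varepsilon/2}$ at that position in each subcube $(\alpha,\beta,\iota)$. This gives a matrix of rank at most $R$, and $\varphi_\sigma=\sigma_{\alpha\beta}$ at the same points. At each entry where the pattern of this matrix differs from $\sigma$,

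$$\big||\Phi|-\sqrt{p+\varepsilon\sigma_{\alpha\beta}}\big|\ge\frac{\varepsilon}{4\sqrt{p+\varepsilon}}.$$

At least a tenth of the entries are of this kind. Summing over $\iota$ and integrating over the relative position proves the lemma. ∎

**a. Part 1 of Theorems 3 and 4.** Whatever its features, an MPS has the form in Lemma 6 both with $(j,R)=(m,\chi)$ and with $(j,R)=(1,D)$. Choose the pair for which $R^{1/j}$ is smaller. Take $Q=[0,\frac12]^N$, $M=\lceil(R/\gamma)^{1/j}\rceil$ and $\varepsilon=M^{-k}$. For $p\in\{0,\frac12\}$, set

$$P=p+\varepsilon\varphi_\sigma+c'P_*,$$

where $P_*$ is a fixed smooth PDF supported outside $Q$, and $c'\in[0,1]$ makes $\int P=1$. The bumps have disjoint supports, so $\|P\|_{C^k}\lesssim1$. Lemma 6 gives an error $\gtrsim R^{-k/j}$ when $p=0$, and $\gtrsim R^{-2k/j}$ when $p=\frac12$. These are the two claims.

**b. Part 2 of Theorem 4.** For $i\ge1$, let $Q_i=[2^{-i-1},2^{-i}]^N$, with side $\ell_i=2^{-i-1}$. Put

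$$\chi_i=2^{i^2},\qquad M_i=\lceil(\chi_i/\gamma)^{1/m}\rceil,\qquad\varepsilon_i=2^{-i}(\ell_i/M_i)^k.$$

Let $\varphi_{\sigma_i}$ be given by Lemma 6 on $Q_i$, with $j=m$, $R=\chi_i$ and $M=M_i$. The series

$$P=\tfrac12+\sum_i\varepsilon_i\varphi_{\sigma_i}+c'P_*$$

converges in $C^k$, and it is a PDF for a suitable $c'\in[0,1]$. For every $D$,

$$E_{\rm free}(P;\chi_i,D)\gtrsim\ell_i^N\varepsilon_i^2\ge2^{-O(i)}\chi_i^{-2k/m}=\chi_i^{-2k/m-o(1)}.$$

This completes the proof of Theorem 4. ∎

### 2. Saturation for Polynomial Features

**Lemma 7.** *Let $r=1$ if $\mathbb K=\mathbb R$, and $r=2$ if $\mathbb K=\mathbb C$. There are $c,D_0>0$ such that, for $D\ge D_0$ and $\alpha\in[1,2]$, every polynomial $q$ over $\mathbb K$ of degree less than $D$ in each of $r$ variables satisfies*

$$\int_{[-1/2,1/2]^r}\Big(|q(x)|-\sqrt{|x|^2+\alpha^2/D^2}\Big)^2dx\ge cD^{-2-r}.$$

*Proof.* Otherwise there are $D\to\infty$, $\alpha_D\to\alpha\in[1,2]$ and polynomials $q_D$ for which the integral is $o(D^{-2-r})$. For $\zeta\in\mathbb C^r$, put

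$$x_i(\zeta)=\tfrac12\sin(2\zeta_i/D),\qquad G_D(\zeta)=D\,q_D(x(\zeta)).$$

Each $G_D$ is a finite sum of exponentials with frequencies in $[-2,2]^r$. On the real cube $|\tau|_\infty\le D/2$, the map $\tau\mapsto x(\tau)$ is injective with Jacobian $\asymp D^{-r}$. Hence

$$\int_{|\tau|_\infty\le D/2}\Big(|G_D(\tau)|-\sqrt{|Dx(\tau)|^2+\alpha_D^2}\Big)^2d\tau\longrightarrow0.\tag{D1}$$

Here $|Dx(\tau)|\le|\tau|$, and $Dx(\tau)\to\tau$ locally uniformly.

We next bound $G_D$ outside this cube. The orthonormal Legendre polynomial of degree $l$ on a unit interval is bounded by $\sqrt{2l+1}$. Therefore $\sup|q_D|\le D^r\|q_D\|\lesssim D^r$ on $[-\frac12,\frac12]^r$, and so $|G_D(\tau)|\lesssim|\tau|^{r+1}$ for real $\tau$ outside the cube. With Eq. (D1), this gives

$$\int_{\mathbb R^r}|G_D(\tau)|^2(1+|\tau|)^{-9}\,d\tau\lesssim1.$$

Choose $V$ whose Fourier transform is smooth, compactly supported, and equal to one on $[-2,2]^r$. Then $V$ is entire, and $V(\zeta-\tau)$ decays faster than any power of $|\tau|$, locally uniformly in $\zeta\in\mathbb C^r$. The identity

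$$G_D(\zeta)=\int_{\mathbb R^r}V(\zeta-\tau)G_D(\tau)\,d\tau$$

and the Cauchy–Schwarz inequality show that the $G_D$ are locally uniformly bounded on $\mathbb C^r$. By Montel's theorem, a subsequence converges to an entire function $G$. By Eq. (D1), $|G(\tau)|^2=|\tau|^2+\alpha^2$ on $\mathbb R^r$. Writing $G^*(\zeta)=\overline{G(\bar\zeta)}$, we obtain

$$G(\zeta)G^*(\zeta)=\zeta_1^2+\dots+\zeta_r^2+\alpha^2\qquad\text{on }\mathbb C^r.\tag{D2}$$

In the real case, $G^*=G$. The left side of Eq. (D2) is then a square, while the right side has a simple zero at $\mathrm i\alpha$. This is a contradiction.

In the complex case, the right side vanishes on the curve $\zeta(w)=\mathrm i\alpha(\cos w,\sin w)$, $w\in\mathbb C$. So one of the entire functions $G(\zeta(w))$ and $G^*(\zeta(w))$ vanishes identically. Since $\overline{\zeta(w)}=\zeta(\bar w+\pi)$, both do. The gradient of $GG^*$ therefore vanishes on the curve. But by Eq. (D2) this gradient is $2\zeta(w)\ne0$, which is again a contradiction. ∎

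**a. Part 2 of Theorem 3.** For $D\ge D_0$, take $P\propto\sum_{i\le r}(x_i-\frac12)^2+D^{-2}$. The normalizing integral lies in $[\frac1{12},2]$, so $\|P\|_{C^k}\lesssim1$. For fixed $x_{r+1},\dots,x_N$, an MPS with polynomial features is a polynomial as in Lemma 7. Applying the lemma with $\alpha=1$ and integrating over the fixed variables gives the claim. For $D<D_0$, use the density chosen for $\lceil D_0\rceil$, since the error is nonincreasing in $D$.

**b. Part 3 of Theorem 3.** Apply Lemma 7 on the slices where $\alpha=De^{-1/x_{r+1}}$ lies in $[1,2]$. For large $D$, these values of $x_{r+1}$ form the interval $[1/\log D,\,1/\log(D/2)]\subset[0,1]$, whose length is at least $\log2/\log^2D$. Integrating over these slices gives the stated bound. This completes the proof of Theorem 3. ∎
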